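# Optimal rates for trial emulation and testing with a continuous treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a randomized dose-response trial can be simulated from $n$ observational records with a continuous treatment and a binary outcome. In the anisotropic Hölder model of Bonvini and Kennedy, the answer is governed by an explicit exponent $S$. A single algorithm, which is not told the smoothness and needs none from the covariate density, reproduces in total variation a trial of size proportional to $n$ whenever $S$ and the smoothness in the dose both exceed $1/2$. No algorithm does so when either is below $1/2$. When $S<1/2$, the dose smoothness exceeds $1/2$ and the design is at least as smooth as the outcome regression, we determine the whole trade-off between the size of the trial and its bias. The study is then worth $n^{4S/(1+2S)+o(1)}$ trial participants. Finally, resolving the bias by dose scale, we obtain the minimax separation exponent for testing whether the dose-response curve is flat, for nuisance functions of proportional smoothness.

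## 1 Introduction

An observational analysis of a continuous treatment usually stands in for a dose-ranging trial that was never run. A common approach is to build pseudo-outcomes whose regression on the dose is the causal curve, and then treat them as trial data.

Bonvini and Kennedy (2022) showed that higher-order influence functions can improve on first-order pseudo-outcomes in Hölder models. Their higher-order estimator is a localized $U$-statistic, so it gives up the two-stage form. They ask whether there are higher-order pseudo-outcomes, whether the smoothness of the curve can be exploited when the treatment density is rough in the dose, and how to carry out tuning and inference. Their application also turns on whether a flat curve can be rejected.

The strongest answer would be pseudo-outcomes with the *joint law of an actual trial*. Every estimator, test, confidence band and tuning rule for trials would then apply unchanged. We determine when such pseudo-outcomes exist, and what can be achieved when they do not.

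### 1.1 Notation & setup

We observe $n$ iid copies of $Z=(Y,A,X)\sim\mathbb P$, with $Y\in\{0,1\}$, $A\in[0,1]$ and $X\in[0,1]^d$. Let $p$ be the density of $X$, $\pi(a\mid x)$ the conditional density of $A$, and $\mu(a,x)=\mathbb E(Y\mid A=a,X=x)$. Under consistency and no unmeasured confounding, the dose-response curve is
$$\theta(a)=\int\mu(a,x)p(x)\,dx .$$
An outcome in $[0,1]$ can be replaced by a Bernoulli$(Y)$ draw without changing $\theta$.

Fix $c_0\in(0,1/4)$ and $L\ge2$. The model $\mathcal P$ is defined by two assumptions.

1. *Boundedness:* $c_0\le p,\pi\le1/c_0$ and $c_0\le\mu\le1-c_0$.
2. *Smoothness:* the maps $a\mapsto\mu$, $a\mapsto\pi$, $x\mapsto\mu$ and $x\mapsto\pi$ have Hölder norms at most $L$, of orders $\alpha,\beta,\gamma_1,\gamma_2$ respectively, for every value of the other argument.

In the submodel $\mathcal P_{\rm s}$, the unknown density $p$ also has Hölder norm of order $\gamma_2$ at most $L$.

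Constants in $\lesssim$ and $O(\cdot)$ do not depend on $n$ or $\mathbb P$. The symbol $\lessapprox$ also allows a fixed power of $\log n$. All statements are for large $n$.

A trial of size $N$ assigns dose $a_i=(i-1/2)/N$ to the $i$th of $N$ new subjects. Their outcomes are independent Bernoulli$\{\theta(a_i)\}$.

**Definition 1.1 (Emulator).** An *emulator of size $N$* is a randomized map from the sample to $\{0,1\}^N$. It has *distortion* $\epsilon$ and *error* $\zeta$ over a model if, for every $\mathbb P$ in the model, there is a nonrandom $\vartheta\in[0,1]^N$ with
$$\max_i|\vartheta_i-\theta(a_i)|\le\epsilon,\qquad \mathrm{TV}\Big(\text{law of the output},\ \bigotimes_{i}\text{Bernoulli}(\vartheta_i)\Big)\le\zeta .$$
It is *faithful* if it has distortion $0$ and error $o(1)$.

Faithful emulators exist exactly when the Le Cam deficiency of the study relative to the trial tends to zero. By Pinsker's inequality, distortion $o(N^{-1/2})$ and error $o(1)$ imply faithfulness. Since $\vartheta$ must be nonrandom, sampling from a fitted curve does not automatically qualify.

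The largest smooth perturbations of $\mu$ and $\pi$ on a box of dose width $h$ and covariate side $r$ have orders
$$\delta_\mu(r,h)=r^{\gamma_1}\wedge h^\alpha,\qquad\delta_\pi(r,h)=r^{\gamma_2}\wedge h^\beta .$$
Our results are stated in terms of
$$S=\min_{0\le u\le1}\Big[\max\Big\{\frac{\gamma_1u}d,\alpha(1-u)\Big\}+\max\Big\{\frac{\gamma_2u}d,\beta(1-u)\Big\}\Big].$$
Writing $r^d=v^u$ and $h=v^{1-u}$ shows that
$$\delta_\mu(r,h)\,\delta_\pi(r,h)\le(r^dh)^S\qquad(0<r,h\le1),\tag{1}$$
with equality for some shape of each volume $v=r^dh$. Two special cases are
$$\frac1S=\frac d{\gamma_1+\gamma_2}+\frac1{\alpha+\beta}\quad\text{if }\frac\beta\alpha=\frac{\gamma_2}{\gamma_1},\qquad\quad \frac2S=\frac ds+\frac1{\alpha\vee\beta}\quad\text{if }\gamma_1=\gamma_2=s\le d(\alpha\vee\beta).\tag{2}$$

### 1.2 Literature review

Kennedy et al. (2017) introduced doubly robust pseudo-outcomes for continuous treatments. The closest work to ours is Bonvini and Kennedy (2022). Their higher-order estimator attains the pointwise oracle rate when $\alpha\le\beta$ and $\gamma_1+\gamma_2\ge d/2$. Zhang, Liu and Zhang (2026) extend it to general treatment models, again with smoothing bias governed by $\alpha\wedge\beta$. Kim and Wang (2026) obtain optimal rates when $\mu$ lies in a reproducing kernel Hilbert space. These results bound the risk of particular estimators. Westling (2022) and Doss et al. (2024) give first-order tests of flatness.

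Target trial emulation is a design principle in epidemiology (Hernán and Robins, 2016). We read it literally, through the comparison of experiments (Le Cam, 1964). Thams et al. (2023) resample with known or estimated weights so that a test designed for another distribution can be reused. The role of smoothness $1/2$ in comparing regression experiments is familiar from Brown and Zhang (1998).

Several of our tools are borrowed. Projection expansions, the removal of expensive terms, and perturbations by correlated signs come from Robins et al. (2008, 2009, 2017). Liu et al. (2017) handle rough covariate densities with empirical Gram matrices, and Newey and Robins (2018) use separate samples for undersmoothed nuisances. We also use hyperbolic cross approximation (see Neumann, 2000), the Bernoulli factory of Nacu and Peres (2005), and the testing mixtures of Ingster (1993). Our lower bound on distortion is a bias–variance inequality in the spirit of Derumigny and Schmidt-Hieber (2023).

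### 1.3 Main contributions

Our first contribution concerns trials of size proportional to $n$, and covers all smoothness indices. Faithful emulation is possible if $S\wedge\alpha>1/2$. If $S\wedge\alpha<1/2$ it is impossible, and the least distortion is $n^{-(S\wedge\alpha)+o(1)}$. The emulator adapts to the four indices (Theorems 2.3 and 3.1).

Our second and main contribution is the trade-off between size and distortion below this threshold. For $\beta\ge\alpha>1/2$ and $\gamma_2\ge\gamma_1$, we find the largest faithful trial over $\mathcal P_{\rm s}$ and the least distortion of every larger one (Corollary 3.3). Theorem 3.2 also locates the distortion by dose scale.

Our third contribution uses that refinement to find the minimax exponent for detecting a dose-response (Theorem 4.1).

## 2 Full-size trials

### 2.1 Drawing fresh observations from boxes

A *box* $B$ of shape $(r,h)$ is the product of a dyadic dose interval of length $h$ and a dyadic cube of side $r$. Put $\Lambda=2/c_0^2$. A *call* to $B$ returns, independently of the past, either nothing or an observation, with sub-probability law
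$$\frac{\mathbf 1\{(A,X)\in B\}\,d\mathbb P}{\Lambda|B|}.$$
Thus $\Lambda g(Z)$, read as zero when nothing is returned, is unbiased for $|B|^{-1}\mathbb E\{g(Z)\mathbf 1_B\}$.

We use the following result of Nacu and Peres (2005, Theorem 2 and Proposition 21).

**(NP)** *Let $F$ be real analytic on a closed interval in $(0,1)$, with values in $(0,1)$. Tosses of a coin with unknown bias $t$ in that interval can be turned into an exact Bernoulli$\{F(t)\}$ draw. The number of tosses is a stopping time with exponential tails, uniformly in $t$.*

**Lemma 2.1.** *Fix $\eta'>0$. Consider at most $n$ independent runs of procedures that call boxes of $q$ shapes, all of volume at least $n^{-1+\eta'}$. Suppose the number of calls in a run has uniformly exponential tails. Suppose also that the expected total number of calls to each box $B$ is at most $c_1n|B|/q$, where $c_1>0$ depends only on $c_0$. Then all the runs can be simulated from $n/2$ observations, with total variation error $O(n^{-2})$.*

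### 2.2 The emulator

Fix $\eta\in(0,1)$, put $D=\lceil1/\eta\rceil$, and choose an integer $J$ with $4/(J+2)<\eta$. Let $\omega$ be the smallest power of $1/2$ with $\omega^{d(J+2)}\ge1/n$. For integers $l$, set
$$r_l=\omega^l,\qquad h_l=\omega^{d(J+1-l)}.$$
The shapes $(r_l,h_l)$, $1\le l\le J$, all have the same volume.

Let $d\nu=p(x)\,da\,dx$, with inner product $\langle\cdot,\cdot\rangle$. Let $P_r$ be the $L_2(p)$ projection, in $x$, onto piecewise polynomials of degree $D$ on dyadic cubes of side $r$. Let $Q_h$ be the corresponding Lebesgue projection in $a$. All these projections commute. By boundedness of $p$, they are uniformly bounded on $L_1(\nu)$ and $L_\infty$. Define
$$\Delta_1=P_{r_1},\qquad\Delta_l=P_{r_l}-P_{r_{l-1}}\quad(2\le l\le J),\qquad H=\sum_{l=1}^J\Delta_lQ_{h_l}.$$
Then $H$ is an orthogonal projection in $L_2(\nu)$. On its range $\mathcal V$, the operator $\mathcal Gg=H(\pi g)$ is positive definite. The functions
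$$\widetilde\mu=\mathcal G^{-1}H(\pi\mu),\qquad\widetilde w=\mathcal G^{-1}1$$
are the $L_2(\mathbb P)$ projections of $\mu$ and $1/\pi$ onto $\mathcal V$. With $I$ the dyadic interval of length $h_1$ containing $a$, put
$$\vartheta(a)=\frac1{h_1}\mathbb E\big[\mathbf 1\{A\in I\}\,\widetilde w(A,X)\{Y-\widetilde\mu(A,X)\}\big]+\frac1{h_1}\int_I\mathbb E\,\widetilde\mu(t,X)\,dt .\tag{3}$$

**Algorithm 1.**

1. *Pilot estimation.* From half of the sample, estimate $1/\pi$ crudely, and estimate the Gram matrices of the projections $P_{r_l}$.
2. *Pseudo-outcome construction.* Expand the inverses in (3) around these estimates, to a fixed order. Replace every expectation by a new call, served from the other half. This gives bounded pseudo-outcomes with mean $\vartheta(a_i)+O(n^{-2})$.
3. *Outcome generation.* For each $i$, draw pseudo-outcomes until (NP) yields a Bernoulli variable with the same mean.

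Appendix B gives the details.

### 2.3 Upper bound on the distortion

**Lemma 2.2.** *If $\alpha,\beta,\gamma_1,\gamma_2\in[\eta,1/\eta]$, then uniformly in $a$ and $\mathbb P\in\mathcal P$,*
$$\Big|\vartheta(a)-\frac1{h_1}\int_I\theta\Big|\lessapprox\omega^{d(J-2)S}.$$

The proof pairs the two nuisance errors one covariate scale at a time. This is why $\alpha\vee\beta$ appears in (2), where earlier bounds have $\alpha\wedge\beta$.

**Theorem 2.3.** *There is $c>0$ such that Algorithm 1, with $N=\lfloor cn\rfloor$, has error $O(1/n)$ and distortion*
$$O\big(n^{-\min(S,\alpha,1)+\eta}\big)$$
*over $\mathcal P$, whenever the four indices lie in $[\eta,1/\eta]$. The algorithm and $c$ depend only on $(\eta,d,c_0)$. In particular, it is faithful if $\min(S,\alpha,1)>1/2+\eta$.*

In the faithful case, any procedure with bounded loss has the same risk on the emulated and real trials, up to a uniform $o(1)$. Coverage, level, power and rates in probability therefore transfer, including those of cross-validated and shape-constrained methods.

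**Example (Local polynomial regression).** Faithfulness is not needed for linear smoothers. If $\theta$ is Hölder of order $\alpha'$, a local polynomial fit to the output has pointwise mean-square error
$$O\big(n^{-2\alpha'/(2\alpha'+1)}+n^{-2\min(S,\alpha,1)+2\eta}\big).$$
In the second case of (2), with $\alpha'=\alpha$, this is the oracle rate for small $\eta$ whenever $d/s<4+2/\alpha-1/(\alpha\vee\beta)$. The conditions of Bonvini and Kennedy are $d/s\le4$ and $\alpha\le\beta$.

## 3 The trade-off between size and distortion

### 3.1 Lower bound

**Theorem 3.1.** *For any smoothness indices, every emulator of size $N\le n$ with error at most $1/4$ and distortion $\epsilon$ over $\{\mathbb P\in\mathcal P:p\equiv1\}$ satisfies*
$$\epsilon+N^{-1/2}\gtrsim\Big(\frac{N}{n^2\log^2n}\Big)^{S}+(n\log n)^{-\alpha}.$$

For $N\asymp n$ and $S\wedge\alpha<1/2$, this rules out faithful emulation and shows that the exponent in Theorem 2.3 is optimal. The proof uses only the average response in the trial. So wherever the bounds match, reproducing the whole trial is no harder, in exponent, than estimating that one number.

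### 3.2 Upper bound

A smaller trial leaves more observations for each subject. We spend them on rare clusters of nearby observations, which resolve boxes of volume below $1/n$. Define
$$\mathcal E(M,h)=\sup\big\{\delta_\mu(r,h')\,\delta_\pi(r,h''):\ r^d(h'\vee h'')\le1/M,\ \ h'\wedge h''\le h\big\},$$
where $r,h',h''\in(0,1]$. By (1), $\mathcal E(M,h)\le M^{-S}$.

**Theorem 3.2.** *Suppose $\beta\ge\alpha$ and $\gamma_2\ge\gamma_1$. Fix $\eta>0$, let $n^\eta\le N\le n^{1-2\eta}$, and put $M=n^{2-3\eta}/N$. There is an emulator of size $N$ with error $O(1/n)$ over $\mathcal P_{\rm s}$ whose means satisfy*
$$\vartheta_i=\theta(a_i)-\sum_{h}b_h(a_i)+O(N^{-(\alpha\wedge1)}),\qquad\|b_h\|_\infty\lessapprox\mathcal E(M,h).$$
*The sum is over dyadic $h\in[1/N,1]$. Each $b_h$ is a polynomial of bounded degree on every dyadic interval of length $h/2$.*

The next result follows from Theorems 3.1 and 3.2 by taking $\eta$ small.

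**Corollary 3.3.** *Suppose $\beta\ge\alpha>1/2$, $\gamma_2\ge\gamma_1$ and $S<1/2$. Let $N=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$, and put*
$$\kappa^*=\frac{4S}{1+2S}.$$
*If $\kappa<\kappa^*$, a faithful emulator over $\mathcal P_{\rm s}$ exists. If $\kappa>\kappa^*$, none exists, and the least distortion with error at most $1/4$ is $n^{-(2-\kappa)S+o(1)}$.*

## 4 Testing for a flat dose-response

Within $\mathcal P_{\rm s}$, consider testing
$$H_0:\theta\text{ is constant}\qquad\text{against}\qquad H_1:\inf_{c\in\mathbb R}\|\theta-c\|_{L_2[0,1]}\ge n^{-\tau}.$$

**Theorem 4.1.** *Suppose $\alpha>1/2$ and $\beta/\alpha=\gamma_2/\gamma_1\ge1$. Put*
$$\tau^*=\min\left[\frac{2\alpha}{4\alpha+1},\ \Big\{1+\frac d{2(\gamma_1+\gamma_2)}+\frac3{4(\alpha+\beta)}\Big\}^{-1}\right].$$
*If $0<\tau<\tau^*$, there is a test whose two error probabilities tend to zero uniformly. If $\tau>\tau^*$, the sum of the two maximal error probabilities of any test is at least $1-o(1)$.*

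The first term is Ingster's exponent for a randomized trial of size $n$. The second is the cost of confounding. The test emulates a separate trial at each dose scale. Finer scales need larger trials, and Theorem 3.2 shows that less of the distortion falls there.

Consider the setting of Figure 1 of Bonvini and Kennedy, where $\alpha=\beta$ and $\gamma_1=\gamma_2=s$. Faithful emulation at full size is possible for $d/s<4-1/\alpha$. Beyond that point, the study is worth $n^{\kappa^*+o(1)}$ trial participants, with
$$\kappa^*=\frac{2}{1+d/(4s)+1/(4\alpha)}.$$
Testing keeps the exponent of a full-size trial over the larger range $d/s\le4+1/(2\alpha)$.

## 5 Conclusions and future directions

We have found when an observational study with a continuous treatment can replace a trial of comparable size. For sufficiently smooth designs, we have also found how large a trial it can replace otherwise, and how small an effect it can detect.

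The rates are sharp in the exponent only, and the boundary cases are not settled. The constants are large, so the algorithms are not practical as they stand. Corollary 3.3 does not cover a design that is rougher than the outcome regression, and Theorem 4.1 assumes proportional smoothness. Emulating the full distribution of a continuous outcome along the curve is a further question.

## A Proof of Lemma 2.1

Except with exponentially small probability, $n/2$ observations supply a Poisson process with mean measure $n\mathbb P/4$. Split it at random into $q$ parts, one for each shape. Further thinning gives each box $B$ a stock of $\lfloor n|B|/(4q)\rfloor$ *batches*. These are independent Poisson processes with mean measure $\mathbf 1_B\,d\mathbb P/|B|$.

A batch is empty with probability $t=\exp\{-\mathbb P(B)/|B|\}$, where $c_0^2\le\mathbb P(B)/|B|\le c_0^{-2}$. Apply (NP) with $F(t)=-\Lambda^{-1}\log t$. On tails, return nothing. On heads, open new batches until one is nonempty, and return one of its points at random. This implements a call exactly. The number of batches used has uniformly exponential tails.

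Suppose first that the stocks are unlimited, so that the runs are independent. With probability $1-O(n^{-2})$, no run uses more than $\log^4n$ batches. For small $c_1$, the expected demand on $B$ is at most $n|B|/(16q)$. Truncate each run's demand at $\log^4n$. By Chernoff's bound, the truncated total exceeds $n|B|/(8q)$ with probability at most
$$\exp\{-n|B|/(48q\log^4n)\}.$$
Here $q=O(\log^2n)$, and there are at most $qn$ boxes. A union bound shows that the actual stocks suffice with probability $1-O(n^{-2})$. ∎

## B Proofs of Lemma 2.2 and Theorem 2.3

### B.1 Pilot estimates

For a cube $C$, let $\chi_C$ be a polynomial basis of degree $D$, orthonormal under the uniform law on $C$. Define $\phi_I$ likewise for intervals. The matrix
$$\Omega_C=|C|^{-1}\mathbb E\{\chi_C(X)\chi_C(X)^T\mathbf 1_C(X)\}$$
has eigenvalues in $[c_0,1/c_0]$. Let $\widehat\Omega_C$ be its empirical version. On each box $I\times C$ of shape $(r_1,h_J)$, put $\widehat w=|I|\,\mathbb P_n(X\in C)/\mathbb P_n(A\in I,X\in C)$. Both estimates use the pilot half.

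These boxes, and the cubes of sides $r_1,\dots,r_J$, have volume at least $\omega^{-2d}/n$. Also, $\pi$ varies by $O(\omega^\eta)$ on each of these boxes. By Bernstein's inequality, with probability $1-O(n^{-2})$,
$$\max_C\|\mathrm{Id}-\widehat\Omega_C^{-1}\Omega_C\|_{\rm op}\le\omega^{\eta/2},\qquad\|1-\widehat w\pi\|_\infty\le\omega^{\eta/2}.$$
We condition on a pilot sample for which this holds.

Multiplication by $\widehat w$ commutes with $P_r$ for $r\le r_1$ and with $Q_h$ for $h\le h_J$, and hence with $H$. So $(\mathrm{Id}-\widehat w\mathcal G)g=H\{(1-\widehat w\pi)g\}$ for $g\in\mathcal V$. This operator has norm $O(\omega^{\eta/2})$ in both $L_1(\nu)$ and $L_\infty$. Therefore
$$\mathcal G^{-1}g=\sum_{k\ge0}(\mathrm{Id}-\widehat w\mathcal G)^k(\widehat wg),\qquad\Omega_C^{-1}=\sum_{k\ge0}(\mathrm{Id}-\widehat\Omega_C^{-1}\Omega_C)^k\,\widehat\Omega_C^{-1}.\tag{4}$$
A fixed number of terms makes the remainders smaller than any prescribed power of $1/n$.

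### B.2 Stability of the projection

Let $\|\cdot\|$ be either the $L_1(\nu)$ norm or the supremum norm. With maxima over dyadic values, define
$$|g|_a=\|g\|+\max_{h_1\le h\le h_J}(h_J/h)^\beta\|(\mathrm{Id}-Q_h)g\|,$$
$$|g|_x=\|g\|+\max_{r_J\le r\le r_1}(r_1/r)^{\gamma_2}\|(\mathrm{Id}-P_r)g\|.$$
A second subscript, $1$ or $\infty$, records the underlying norm. We claim that in each of these four norms
$$|Hg|\lesssim|g|,\qquad|\pi g|\lessapprox|g|,\qquad|\mathcal G^{-1}Hg|\lessapprox|g|.\tag{5}$$

The first bound follows from commutation, as does $|\widehat wg|\lesssim|g|$.

For the second, write $g=(\mathrm{Id}-Q_h)g+\sum_{h\le h'\le h_J}g_{h'}$. Here $g_{h_J}=Q_{h_J}g$, and otherwise $g_{h'}=(Q_{h'}-Q_{2h'})g$. Then $\|g_{h'}\|\lesssim(h'/h_J)^\beta|g|_a$.

Fix $x$ and a dyadic interval $I'$ of length $h'$, on which $g_{h'}$ is a polynomial. After rescaling $I'$ to unit length, $\pi g_{h'}$ has Hölder norm of order $\beta$ at most a constant times $\sup_{I'}|g_{h'}|$. This supremum is comparable to the average of $|g_{h'}|$ over $I'$. Taylor approximation thus gives, in either norm,
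$$\|(\mathrm{Id}-Q_h)(\pi g_{h'})\|\lesssim(h/h')^\beta\|g_{h'}\|\lesssim(h/h_J)^\beta|g|_a .$$
The term $(\mathrm{Id}-Q_h)\{\pi(\mathrm{Id}-Q_h)g\}$ obeys the same final bound. There are $O(\log n)$ terms. The argument in $x$ is identical, because $p$ is bounded above and below.

For the third bound, apply the first two to a fixed number of terms of (4). The remainder is negligible because $|\cdot|\lesssim n^D\|\cdot\|$.

### B.3 Proof of Lemma 2.2

*Step 1: an identity.* Put $\psi=\mathbf 1_I/h_1$ and
$$u_0=1-\pi\widetilde w,\qquad v=\mathcal G^{-1}H(\psi u_0),\qquad u=\psi u_0-\pi v .$$
By construction, $Hu_0=Hu=H\{\pi(\mu-\widetilde\mu)\}=0$. Since $v,\widetilde\mu\in\mathcal V$,
$$\langle\psi,\mu\rangle-\vartheta(a)=\langle\psi u_0,\mu-\widetilde\mu\rangle=\langle u,\mu-\widetilde\mu\rangle=\langle u,(\mathrm{Id}-H)\mu\rangle .$$
Let $\Delta_{J+1}=\mathrm{Id}-P_{r_J}$ and $\mu_{J+1}=\Delta_{J+1}\mu$. For $l\le J$, let $\mu_l=\Delta_l(\mathrm{Id}-Q_{h_l})\mu$. Then
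$$\langle\psi,\mu\rangle-\vartheta(a)=\sum_{l=1}^{J+1}\langle\Delta_lu,\mu_l\rangle,\qquad\|\mu_l\|_\infty\lesssim r_{l-1}^{\gamma_1}\wedge h_l^\alpha .\tag{6}$$

*Step 2: smoothness in $x$.* By (5), $|u_0|_{x,\infty}+|u_0|_{a,\infty}\lessapprox1$. Since $\psi$ depends only on $a$ and integrates to one, $|\psi u_0|_{x,1}\lessapprox1$. Applying (5) again gives $|u|_{x,1}\lessapprox1$. Hence
$$\|\Delta_lu\|_1\lessapprox1\wedge r_{l-2}^{\gamma_2}\qquad(1\le l\le J+1).$$

*Step 3: smoothness in $a$.* For $l\le J$, the relation $Hu_0=0$ gives $\Delta_lu_0=\Delta_l(\mathrm{Id}-Q_{h_l})u_0$. Thus $\|\Delta_lu_0\|_\infty\lessapprox(h_l/h_J)^\beta=h_{l+1}^\beta$.

Now $H(\psi u_0)=\sum_lQ_{h_l}(\psi\Delta_lu_0)$. The $l$th term has $L_1$ norm $\lessapprox(h_l/h_J)^\beta$, and $\mathrm{Id}-Q_h$ annihilates it when $h\le h_l$. So $|H(\psi u_0)|_{a,1}\lessapprox1$, and (5) gives $|\pi v|_{a,1}\lessapprox1$. Using $Hu=0$,
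$$\|\Delta_lu\|_1=\big\|(\mathrm{Id}-Q_{h_l})(\psi\Delta_lu_0)-\Delta_l(\mathrm{Id}-Q_{h_l})(\pi v)\big\|_1\lessapprox h_{l+1}^\beta .$$

*Step 4: conclusion.* Put $r=r_{l-2}\wedge1$ and $h=h_{l+1}\wedge1$. The $l$th term of (6) is $\lessapprox\delta_\mu(r,h)\delta_\pi(r,h)$, and $r^dh\le\omega^{d(J-2)}$. Apply (1). ∎

### B.4 Proof of Theorem 2.3

Call a function $g$ of $z=(a,x)$ *accessible* if some procedure, which may use the pilot estimates, has the following two properties for a constant $K$.

- On input $z$, it makes at most $K$ calls. It returns a number in $[-K,K]$ with mean $g(z)+O(n^{-2})$, uniformly in $z$.
- When $z$ is uniform, the expected number of calls to each box $B$ is at most $K|B|$.

Known bounded functions are accessible. Sums and products of accessible functions are accessible, by independent runs.

Let $B(z)$ be the box of a given shape containing $z$. If $g$ is accessible, so is
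$$z\mapsto|B(z)|^{-1}\mathbb E\{g(A,X)\mathbf 1_{B(z)}\},$$
with or without a factor $Y$. To see this, call $B(z)$ and run the procedure for $g$ at the returned point. The second property persists because, for uniform $z$, that point has sub-density at most one. The same reasoning covers $h_1^{-1}\int_I\mathbb Eg(t,X)\,dt$: call the whole unit cube, and draw $t$ uniformly from $I$.

It follows that the entries of $\Omega_C$, as functions of $x\in C$, are accessible. By (4), so are those of $\Omega_C^{-1}$. On a box $B=I\times C$ of shape $(r,h)$,
$$P_rQ_h(\pi g)(a,x)=|B|^{-1}\mathbb E\big\{\phi_I(a)^T\phi_I(A)\;\chi_C(x)^T\Omega_C^{-1}\chi_C(X)\;g(A,X)\mathbf 1_B\big\}.$$
Inserting $Y$ replaces $\pi g$ by $\pi\mu g$. Hence $H(\pi\mu)$ is accessible, and $g\mapsto H(\pi g)$ preserves accessibility. By (4) and (3), $\widetilde\mu$, $\widetilde w$ and $\vartheta$ are accessible. A bounded number of shapes is used, each of volume at least $n^{-1+1/(J+2)}$. The constant $K$ depends only on $(\eta,d,c_0)$.

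The curve $\theta$ varies by $O(h_1^{\alpha\wedge1})$ on $I$. With Lemma 2.2 and the choice of $J$, this gives the stated bound on $|\vartheta-\theta|$. In particular, the means of the pseudo-outcomes lie in $[c_0/2,1-c_0/2]$.

Given a pseudo-outcome $\Phi$, toss a coin with bias $(1+\Phi/K)/2$. Apply (NP) to independent tosses of this kind, with $F(t)=K(2t-1)$. The result is a Bernoulli draw with mean $\vartheta(a_i)+O(n^{-2})$, independently over $i$.

The procedure depends on $a_i$ only through its interval $I$, and each such interval holds at most $2Nh_1$ doses. By Wald's identity, each box $B$ receives $O(N|B|)$ calls in expectation. For small $c$, Lemma 2.1 applies. The total error is $O(Nn^{-2})=O(1/n)$. ∎

## C Proof of Theorem 3.1

### C.1 A family of perturbations

Fix a smooth $\phi$ with compact support in $(0,1/2)$. Fix smooth $\chi_1,\chi_2$, translates of each other, with disjoint compact supports in $(0,1)^d$. Take all three to be nonzero, bounded by one and of integral zero.

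A *cell* is the product of a dose interval of length $h$ and a cube of side $r$, taken from regular grids with $1/r$ an integer. Let $B_\ell$ be $\phi\otimes\chi_\ell$ rescaled to a given cell. Put $s_\mu=c\,\delta_\mu(r,h)$, $s_\pi=c\,\delta_\pi(r,h)$ and $\delta=s_\mu s_\pi$. Give each cell signs $U,V$ and labels $\ell,\ell'\in\{1,2\}$, and on that cell set
$$p=1,\qquad\pi=1+s_\pi UB_\ell,\qquad\mu=\frac12+\frac{s_\mu VB_{\ell'}}{2\pi}.$$
Outside the cells, set $p=\pi=1$ and $\mu=1/2$. In rescaled coordinates, each derivative of $B_{\ell'}/\pi$ is uniformly bounded. So these laws belong to $\mathcal P_{\rm s}$ for small $c$.

Take a Poisson sample of mean size $n'$, and suppose $\lambda=n'r^dh\le1$. The cells are then independent. Let $\mathbb E_0$ refer to $\pi=1$, $\mu=1/2$. If a cell holds $k$ points, its likelihood ratio is
$$\mathcal L^{\ell\ell'}_{UV}=\prod_i\{1+g(Z_i)\}\ge2^{-k},\qquad g=s_\pi UB_\ell+s_\mu(2y-1)VB_{\ell'} .$$
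The Poisson generating functional gives
$$\mathbb E_0\big(2^k\mathcal L^{\ell\ell'}_{UV}\mathcal L^{\tilde\ell\tilde\ell'}_{\tilde U\tilde V}\big)=\exp\big(\lambda+\Gamma_\pi U\tilde U\,\mathbf 1_{\ell=\tilde\ell}+\Gamma_\mu V\tilde V\,\mathbf 1_{\ell'=\tilde\ell'}\big),\tag{7}$$
with $\Gamma_\pi\asymp\lambda s_\pi^2$ and $\Gamma_\mu\asymp\lambda s_\mu^2$. Hence $W^\ell=\frac14\sum_{U,V}UV\mathcal L^{\ell\ell}_{UV}$ satisfies
$$\mathbb E_0W^\ell=0,\qquad\mathbb E_0\{2^k(W^\ell)^2\}=e^\lambda\sinh\Gamma_\pi\sinh\Gamma_\mu\lesssim\lambda^2\delta^2 .\tag{8}$$

### C.2 Reduction to one number

Let $\Psi=N^{-1}\sum_i\theta(a_i)$ and $\bar\vartheta=N^{-1}\sum_i\vartheta_i$. The average output of the emulator is within $2N^{-1/2}$ of $\bar\vartheta$ with probability at least $11/16$.

Take the median of a sufficiently large multiple of $\log n$ independent repetitions. This gives a statistic $\widehat\Psi\in[0,1]$, based on a Poisson sample of mean size $n'\asymp n\log n$, with $\mathbb E(\widehat\Psi-\bar\vartheta)^2\le5/N$. So for every $\mathbb P$,
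$$\operatorname{var}\widehat\Psi\le5/N,\qquad|\mathbb E\widehat\Psi-\Psi|\le b:=\epsilon+\sqrt{5/N}.\tag{9}$$

### C.3 The first term

Choose a shape attaining (1) up to a constant, with $r^dh\asymp c'N/n'^2$ for a small $c'$. The minimizing $u$ in the definition of $S$ is interior, so $r,h\to0$.

Shift the dose grid so that the average over $i$ of the rescaled $\phi^2$ at $a_i$ is bounded below, discarding incomplete intervals. Averaging over shifts shows that this is possible.

Set $\ell=\ell'=1$. For $t\in[0,1]$, draw the signs independently across cells with probabilities $(1+tUV)/4$. The prior mean of $\Psi$ is
$$\frac12-\frac{t\delta}{2N}\sum_i\sum_{\rm cells}\int\frac{B_1^2}{1-s_\pi^2B_1^2}(a_i,x)\,dx .$$
It changes by at least a fixed multiple of $\delta$ between $t=0$ and $t=1$.

The derivative in $t$ of the prior mean of $\mathbb E\widehat\Psi$ is the prior mean of
$$\mathbb E\Big(\widehat\Psi\sum_{\rm cells}W^1/\mathcal L^{11}_{UV}\Big).$$
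For fixed signs, the ratios are independent and centered. By (8), each has variance $O(\lambda^2\delta^2)$. By Cauchy–Schwarz and (9), the display is
$$O\big(\lambda\delta\,(Nr^dh)^{-1/2}\big)=O(\sqrt{c'}\,\delta).$$
For small $c'$, the prior mean of $\mathbb E\widehat\Psi$ thus moves by at most half as much as that of $\Psi$. Therefore $b\gtrsim\delta\asymp(N/n'^2)^S$.

### C.4 The second term

Take $p=\pi=1$ and $\mu_t=\frac12+tch^\alpha\sum_i\phi_0\{(a-a_i)/h\}$ for $t\in[0,1]$. Here $h=c'/n'$, and $\phi_0$ is a smooth bump on $(-1/2,1/2)$ with $\phi_0(0)=1$.

Then $d\Psi/dt=ch^\alpha$, and the Fisher information for $t$ is $O(n'Nh\,c^2h^{2\alpha})$. The Cramér–Rao inequality and (9) give $|d\,\mathbb E\widehat\Psi/dt|=O(\sqrt{c'}\,ch^\alpha)$. For small $c'$, it follows that $b\gtrsim n'^{-\alpha}$. ∎

## D Proof of Theorem 3.2

In this appendix $P_r$ and $Q_h$ are Lebesgue projections of a degree exceeding all four indices. The assumptions give $\delta_\pi\le\delta_\mu$.

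### D.1 Expansion into monomials

Let $f=p\pi$, and let $\sigma\asymp n^{-1/(2d+2)}$ be dyadic. Let $\bar f(z)$ be the average of $f$ over $(1-\sigma)z+[0,\sigma]^{d+1}$. Then $\bar f$ inherits the bounds and smoothness of $f$, and $\|\bar f-f\|_\infty$ is polynomially small.

The function $\bar f$ is accessible, by calling the neighbouring dyadic boxes of side $\sigma$. So is $1/\bar f$, by a truncated geometric series around a pilot histogram.

Put $G=f\mu/\bar f$ and $e=1-f/\bar f$. Then $G$ has smoothness $(\alpha,\gamma_1)$, while $e$ and $p$ have smoothness $(\beta,\gamma_2)$. For a fixed large $m$,
$$\theta(a)=\sum_{k=0}^m\int(Gpe^k)(a,x)\,dx+O(1/n).$$

Expand each factor $g$ into the pieces
$$(P_{r/2}-P_r)(Q_{h/2}-Q_h)g,\qquad n^{-1/\gamma_1}\le r\le1,\quad1/N\le h\le1,$$
with $r,h$ dyadic, and with $P_1$ and $Q_1$ read as zero. The truncation error is $O(N^{-(\alpha\wedge1)})$. A piece of $G$ is $O\{\delta_\mu(r,h)\}$ in supremum norm. Every other piece is $O\{\delta_\pi(r,h)\}$.

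Each piece has the form $z\mapsto\mathbb EK(z,Z)$. The kernel is $O\{(r^dh)^{-1}\}$ and vanishes unless $(A,X)$ lies in the box of shape $(r,h)$ containing $z$. It is known, apart from an affine dependence on $1/\bar f(A,X)$.

Up to the truncation error, $\theta$ is now a sum of $\lessapprox1$ *monomials* $\int\prod_{l=1}^jg_l(a,x)\,dx$. Each contains exactly one piece of $G$. Write $(r_l,h_l)$ for the shape of $g_l$, and order the factors so that $h_1\le\dots\le h_j$. Define
$$R_0=1,\qquad R_l=R_{l-1}\wedge r_l,\qquad r_l'=R_{l-1}\vee r_l,\qquad v_l=(r_l')^dh_l .$$
With $v_*=n^{-1+\eta}$, the *price* of the monomial is $\prod_l\max(1,v_*/v_l)$.

Keep the monomials of price at most $Mv_*$, and let $\vartheta_i$ be their sum at $a_i$. Let $b_h$ be the sum of the discarded monomials with $h_1=h$. It is a piecewise polynomial of the required kind.

### D.2 Discarded monomials are small

Multiplying the shapes in the definition of $\mathcal E$ by a shape of volume $t$ that attains (1) gives
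$$t^S\mathcal E(M',h)\le\mathcal E(M'/t,h)\qquad(0<t\le1).\tag{10}$$
Call $l$ *costly* if $v_l<v_*$, and then put $t_l=\max(v_l/v_*,v_*)$. The index $1$ is not costly, since $v_1=h_1\ge1/N$. By (1), a costly index satisfies
$$\delta_\pi(r_l,h_l)\le\delta_\pi(r_l',h_l)\le v_l^{S/2}\le t_l^S .\tag{11}$$

A discarded monomial has a costly index, because $Mv_*\ge1$. Let $k$ be the index of the piece of $G$ if that index is costly, and the first costly index otherwise. We claim that
$$\prod_l\|g_l\|_\infty\lesssim\mathcal E(1/v_k,h_1)\prod_{l\ne k\text{ costly}}t_l^S .\tag{12}$$
The costly factors after $k$ are covered by (11). For the first $k$ factors there are two cases.

*The piece of $G$ is not costly.* Then no index before $k$ is costly. The product of those factors is at most a constant times the smallest of their bounds, and so is $O\{\delta_\mu(R_{k-1},h_1)\}$. Moreover,
$$\delta_\mu(R_{k-1},h_1)\,\delta_\pi(r_k,h_k)\le\delta_\mu(r_k',h_1)\,\delta_\pi(r_k',h_k)\le\mathcal E(1/v_k,h_1).$$

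*The piece of $G$ is costly.* For positive numbers $x\le x'$ and $y\le y'$, we have $(x'\wedge y)(x\wedge y')\le(x\wedge y)(x'\wedge y')$. Hence
$$\delta_\pi(R_{l-1},h_1)\,\delta_\pi(r_l,h_l)\le\delta_\pi(R_l,h_1)\,\delta_\pi(r_l',h_l).$$
By induction,
$$\prod_{l<k}\delta_\pi(r_l,h_l)\le\delta_\pi(R_{k-1},h_1)\prod_{2\le l<k}\delta_\pi(r_l',h_l).$$
Apply (11) to the costly indices in the last product. As before, $\delta_\pi(R_{k-1},h_1)\delta_\mu(r_k,h_k)\le\mathcal E(1/v_k,h_1)$. This proves (12).

By (10), the right side of (12) is at most $\mathcal E(1/v,h_1)$, where $v=v_k\prod_{l\ne k\text{ costly}}t_l$. Either $v\le v_*^2$, or $v$ equals $v_*$ divided by the price. In both cases $v\le1/M$. Thus $\|b_h\|_\infty\lessapprox\mathcal E(M,h)$.

### D.3 Sampling the kept monomials

Fix a dose $a$ and a kept monomial. Start with $C_0=[0,1]^d$, and repeat the following for $l=1,\dots,j$.

1. Let $B_l$ be the box of shape $(r_l',h_l)$ containing $\{a\}\times C_{l-1}$. Enlarge its cube, only as far as needed, to get a box $B_l^+$ of volume at least $v_*$.
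2. Call $B_l^+$. Unless the call returns an observation $Z_l$ in $B_l$, stop and output zero.
3. If $r_l<R_{l-1}$, let $C_l$ be the dyadic cube of side $r_l$ containing $X_l$. Otherwise put $C_l=C_{l-1}$.

If all the calls succeed, output
$$T=\prod_l(\Lambda|B_l^+|)\int\prod_lK_l\{(a,x),Z_l\}\,dx .$$
The integral vanishes unless each $Z_l$ lies in $B_l$. So $T$ is unbiased for the monomial.

The integrand is supported on $C_j$, which has side $R_j$, and $r_l'/r_l=R_{l-1}/R_l$. Therefore
$$|T|\lesssim R_j^d\prod_l\frac{v_l\vee v_*}{r_l^dh_l}=\prod_l\max(1,v_*/v_l),$$
which is the price. All the calls succeed with probability at most the reciprocal of the price. Hence $|T|\lesssim Mv_*$ and $\mathbb E|T|\lesssim1$. Replacing each $1/\bar f(A_l,X_l)$ by an independent run of its procedure preserves these bounds, and changes the mean by $O(n^{-2})$.

For subject $i$, sum these estimates over the kept monomials. Average $\lceil Mv_*n^{\eta/2}\rceil$ independent copies of the sum. Since $\vartheta_i=\theta(a_i)+o(1)$, Bernstein's inequality puts the average in $[0,1]$ with probability at least $1-\exp(-n^{\eta/4})$. Clip it to $[0,1]$ and draw a Bernoulli variable with that mean. Given the pilot sample, the outputs are independent, with means within $\lessapprox n^{-2}$ of $\vartheta_i$.

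It remains to check Lemma 2.1. By induction, the procedure reaches a given cube $C$ as $C_l$ with probability at most $|C|$. Each dose interval $I$ in use holds at most $2N|I|$ design points. So one copy of one monomial for every subject makes $O(N|B|)$ expected calls to each box $B$. The sub-densities of the retained points sum over subjects to at most $2N$, so the same bound covers the calls for $1/\bar f$.

The total is $\lessapprox n^{1-3\eta/2}|B|$, from fewer than $n$ runs, and there are $O(\log^2n)$ shapes. Lemma 2.1 applies, and the error is $O(1/n)$. ∎

## E Proof of Theorem 4.1

Write $\rho=n^{-\tau}$ and
$$D_0=\frac d{\gamma_1+\gamma_2}+\frac3{2(\alpha+\beta)},\qquad D_1=D_0\vee\frac1{2\alpha}.$$
The second term of $\tau^*$ is $2/(2+D_0)$, and $\tau^*\le2/(2+D_1)$.

### E.1 Upper bound

*Step 1: the distortion at one scale.* We first show that
$$\mathcal E(M,h)\le(h^{1/2}/M)^{1/D_1}.\tag{13}$$
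Write $\delta_\mu(r,h')=e^{-\alpha t_1}$ and $\delta_\pi(r,h'')=e^{-\beta t_2}$. Put $t=t_1\wedge t_2$ and $t'=|t_1-t_2|$. Since $\alpha/\gamma_1=\beta/\gamma_2$,
$$-\log\{r^d(h'\vee h'')(h'\wedge h'')^{1/2}\}\le\Big(\frac{d\alpha}{\gamma_1}+\frac32\Big)t+\frac{t'}2\le D_1\{(\alpha+\beta)t+\alpha t'\}\le D_1(\alpha t_1+\beta t_2).$$
This gives (13).

*Step 2: the test.* Let $\tau<\tau^*$ and take $\eta$ small. Choose a dyadic $h_0$ with $h_0^\alpha\asymp\rho n^{-\eta}$. For dyadic $h\in[h_0,1]$, put
$$N_h=\lceil h^{-1/2}\rho^{-2}n^{3\eta}\rceil .$$
Because $\tau<2\alpha/(4\alpha+1)$, we have $N_h\le n^{1-3\eta}$. Split the sample into $O(\log n)$ equal parts. For each $h$, use Theorem 3.2 to generate two independent trials $\mathbf Y_h,\mathbf Y_h'$ of size $N_h$. At a total cost of $o(1)$, we may treat them as exactly Bernoulli with means $\vartheta$.

Let $\mathcal W_h$ be the piecewise polynomials of a sufficiently large fixed degree on dyadic intervals of length $h/2$. Let $\mathcal W_2$ be the constants. Let $\|\cdot\|_h$ be the empirical $L_2$ norm on the $N_h$ design points. In this norm, let $\Pi_h$ project onto $\mathcal W_h\ominus\mathcal W_{2h}$. Reject $H_0$ if, for some $h$,
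$$T_h=\mathbf Y_h^T\Pi_h\mathbf Y_h'/N_h>\rho^2n^{-\eta}.$$

*Step 3: level.* The projection $\Pi_h$ annihilates $b_{h'}$ for $h'>h$. For $h'\le h$, (13) and $\tau<2/(2+D_1)$ give
$$\|b_{h'}\|_\infty\lessapprox(n^{2-7\eta}\rho^2)^{-1/D_1}\le\rho n^{-2\eta}.$$
Also $N_h^{-(\alpha\wedge1)}\le\rho n^{-\eta}$. Thus $\|\Pi_h(\vartheta-\theta)\|_h\lesssim\rho n^{-\eta}$. Since $\Pi_h$ has rank $O(1/h)$,
$$\mathbb ET_h=\|\Pi_h\vartheta\|_h^2,\qquad\operatorname{var}T_h\lesssim\frac1{hN_h^2}+\frac{\mathbb ET_h}{N_h}\le\rho^4n^{-6\eta}+\rho^2n^{-3\eta}\,\mathbb ET_h .$$
Under $H_0$ we have $\Pi_h\theta=0$. Chebyshev's inequality and a union bound show that the level tends to zero.

*Step 4: power.* Choose $\theta^\circ\in\mathcal W_{h_0}$ with $\|\theta-\theta^\circ\|_\infty\lesssim\rho n^{-\eta}$. Let $d_h$ be its $L_2$ distance from $\mathcal W_h$. Under $H_1$ we have $d_2\ge\rho/2$ and $d_{h_0}=0$. So some $h$ has $d_{2h}^2-d_h^2\gtrsim d_2^2/\log n$.

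For $g\in\mathcal W_{h_0}$, the total variation of $g^2$ is $O(h_0^{-1}\|g\|_{L_2}^2)$. Since $\alpha>1/2$, we have $(h_0N_h)^{-1}\lesssim n^{-\eta}$. Hence the empirical and $L_2$ norms agree on $\mathcal W_{h_0}$ up to a factor $1+O(n^{-\eta})$.

It follows that $\|\Pi_h\theta^\circ\|_h^2\gtrsim\rho^2/\log n$, and so $\mathbb ET_h\gtrsim\rho^2/\log n$. By Chebyshev's inequality, the power tends to one.

### E.2 Lower bound

It suffices to treat a Poisson sample of mean size $n'=2n$. Give the dose intervals $I$ of length $h$, with $1/h$ an integer, independent uniform signs $\xi_I$.

Suppose first that $\tau>2\alpha/(4\alpha+1)$. Take $p=\pi=1$. On $I$, let $\mu-1/2$ be $ch^\alpha\xi_I$ times the rescaled $\phi$, with $h^\alpha$ a large multiple of $\rho$. These laws lie in $H_1$. The chi-square divergence of their mixture from $\mu=1/2$ is at most $\cosh(Cnh^{1+2\alpha})^{1/h}-1$, which tends to zero. This is Ingster's argument.

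Otherwise, choose $\tau'$ with $2/(2+D_0)<\tau'<\tau\le2\alpha/(4\alpha+1)$. Use the family of Section C.1 with
$$\delta\asymp n^{-\tau'},\qquad r\asymp\delta^{1/(\gamma_1+\gamma_2)},\qquad h\asymp\delta^{1/(\alpha+\beta)}.$$
Then $x_n=n^2r^dh^{3/2}\delta^2\to0$. Also $\lambda=2x_n/(n\delta^2h^{1/2})\to0$, because $h\gtrsim\delta^{1/\alpha}$.

*The null prior.* Independently in each cell, take $U,V,\ell$ independent and uniform, and $\ell'\ne\ell$. The two bumps have disjoint supports, so $\theta\equiv1/2$. Call the mixed likelihood ratio of a cell $\mathcal L_0$.

*The alternative prior.* Take $U,\ell$ as before, but set $\ell'=\ell$ and $V=\xi_IU$. For $a\in I$,
$$\theta(a)-\frac12=-\frac{\xi_I\delta}2\sum_{\rm cells}\int\frac{B_\ell^2}{1+s_\pi UB_\ell}(a,x)\,dx .$$
This vanishes on half of each interval, and has order $\delta$ on a fixed fraction of it. So these laws lie in $H_1$.

*Comparison.* Given $\xi$, the mixed likelihood ratio of a cell is $\bar{\mathcal L}+\xi_IW$. Here $W=(W^1+W^2)/2$, and $\bar{\mathcal L}$ is the mixture with $\ell=\ell'$ and independent signs. By (8), $w=\mathbb E_0(W^2/\bar{\mathcal L})\lesssim\lambda^2\delta^2$. Each dose interval has $r^{-d}$ cells. So the chi-square divergence of the alternative mixture from $\prod\bar{\mathcal L}$ satisfies
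$$1+\chi^2=\Big\{\frac{(1+w)^{r^{-d}}+(1-w)^{r^{-d}}}2\Big\}^{1/h}\le\exp\Big(\frac{w^2}{2r^{2d}h}\Big)=\exp\{O(x_n^2)\}.$$
Finally, (7) gives
$$\mathbb E_0\frac{(\bar{\mathcal L}-\mathcal L_0)^2}{\mathcal L_0}\le e^\lambda(\cosh\Gamma_\pi-1)(\cosh\Gamma_\mu-1)\lesssim\lambda^4\delta^4 .$$
The sum of this over all cells is $O(r^dx_n^2)$. Both mixtures are therefore within $o(1)$ of $\prod\bar{\mathcal L}$ in total variation, and no test separates them. ∎

## References

Bonvini, M. and Kennedy, E. H. (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.

Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* 26.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.

Doss, C. R., Weng, G., Wang, L., Moscovice, I. and Chantarat, T. (2024). A nonparametric doubly robust test for a continuous treatment effect. *Ann. Statist.* 52.

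Hernán, M. A. and Robins, J. M. (2016). Using big data to emulate a target trial when a randomized trial is not available. *Am. J. Epidemiol.* 183.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.* 2.

Kennedy, E. H., Ma, Z., McHugh, M. D. and Small, D. S. (2017). Nonparametric methods for doubly robust estimation of continuous treatment effects. *J. R. Stat. Soc. B* 79.

Kim, S.-J. and Wang, K. (2026). Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* 35.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15, 93–115.

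Neumann, M. H. (2000). Multivariate wavelet thresholding in anisotropic function spaces. *Statist. Sinica* 10.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Ann. Statist.* 45.

Thams, N., Saengkyongam, S., Pfister, N. and Peters, J. (2023). Statistical testing under distributional shifts. *J. R. Stat. Soc. B* 85.

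Westling, T. (2022). Nonparametric tests of the causal null with nondiscrete exposures. *J. Amer. Statist. Assoc.* 117.

Zhang, Y., Liu, L. and Zhang, Z. (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.
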